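# Approximation by Translates: A Proof by Removing the Diagonal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Girosi and Anzellotti showed that the convolution of a square integrable function $G$ with a finite signed measure can be approximated by $n$ translates of $G$ with error $O(1/\sqrt n)$, in every dimension. This note proves their theorem, with the same constant, from one observation: once its diagonal terms are removed, the squared error is affine in each of the $n$ approximating functions. One may therefore start from $n$ copies of the target and exchange them, one by one, for multiples of translates. The proof uses no random sampling, vector-valued integration, choice of step size or recursion for the error. It is constructive, and it also gives the estimates in the Sobolev and uniform norms.

## 1 Introduction

A basic question of nonlinear approximation is how closely an element of a normed space can be matched by a combination of $n$ members of a prescribed family. Here the space is $L_2=L_2(\mathbb R^d)$ and the family consists of the translates $G_t(x)=G(x-t)$ of one function. The targets are the convolutions

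$$f(x)=(G*\lambda)(x)=\int_{\mathbb R^d}G(x-t)\,d\lambda(t),$$

where $\lambda$ is a signed Radon measure of finite total variation $\|\lambda\|$. For $\|G\|_{L_2}=1$, Girosi and Anzellotti (1995) proved that $n$ translates achieve squared error at most $c/n$, for any $c>\|\lambda\|^2-\|f\|_{L_2}^2$.

Their proof places $f$ in a closed convex hull by means of the Bochner integral. It then quotes a lemma of Maurey (Pisier, 1981), Jones (1992) and Barron (1993). That lemma, also called the approximate Carathéodory theorem, is usually proved by random sampling; Tinarrage (2026) gives a recent account of the known methods. Sampling directly from $|\lambda|$ is the shortest earlier route to the full theorem that I know.

The purpose of this note is to give a simpler one. Section 2 proves an elementary lemma about scalar products, and section 3 checks its hypothesis in one line. Membership of $f$ in the closed convex hull comes out as a consequence, so it needs no separate argument. Section 4 recalls two applications, and section 5 compares the proof with its predecessors and credits the ideas it borrows. Routine facts about convolutions and Sobolev norms are in the appendix.

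## 2 A Replacement Lemma

Scalar products are real; for complex-valued functions, take real parts. The hypothesis of the lemma says that $f$ can be replaced by an element of $A$ while raising any one given linear function $(h,\cdot)$ as little as we like.

**Lemma 2.1** *Let $H$ be a space with a scalar product, let $f\in H$, and let $A\subset H$ satisfy $\|g\|\le b$ for all $g\in A$. Suppose that*

$$\inf_{g\in A}\,(h,g)\le (h,f)\qquad\text{for every }h\in H. \tag{1}$$

*Then for every $n\ge1$ and $c>b^2-\|f\|^2$ there are $g_1,\dots,g_n\in A$ with*

$$\Big\|f-\frac1n\sum_{i=1}^n g_i\Big\|^2\le\frac cn .$$

**Proof:** Put $\varepsilon=c-b^2+\|f\|^2>0$ and define, on $H^n$,

$$Q(g_1,\dots,g_n)=\Big\|nf-\sum_i g_i\Big\|^2-\sum_i\|g_i\|^2 .$$

The terms $\|g_i\|^2$ cancel, so as a function of any one argument $g_i$, $Q$ has the form $\text{const}+(h,g_i)$. Start from $Q(f,\dots,f)=-n\|f\|^2$. By (1) we can replace the $n$ arguments, one at a time, by elements of $A$, raising $Q$ by at most $\varepsilon$ each time. At the end,

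$$\Big\|nf-\sum_i g_i\Big\|^2=Q(g_1,\dots,g_n)+\sum_i\|g_i\|^2\le -n\|f\|^2+n\varepsilon+nb^2=nc .$$

Divide by $n^2$. $\square$

Every $f$ in the closed convex hull of $A$ satisfies (1), so these lines also prove the Maurey-Jones-Barron lemma.

## 3 Approximation by Translates

The main theorem of Girosi and Anzellotti now follows at once.

**Theorem 3.1** *Let $\|G\|_{L_2}=1$, let $\lambda$ be a signed Radon measure of finite total variation, and put $f=G*\lambda$. Then $f$ lies in the $L_2$-closure of the convex hull of*

$$A=\{aG_t \mid t\in\mathbb R^d,\ |a|\le\|\lambda\|\}.$$

*Moreover, for every $n\ge1$ and $c>\|\lambda\|^2-\|f\|_{L_2}^2$ there are real numbers $c_i$ and points $t_i\in\mathbb R^d$ with*

$$\Big\|f-\sum_{i=1}^n c_iG_{t_i}\Big\|_{L_2}^2\le\frac cn .$$

**Proof:** Let $h\in L_2$. By Cauchy-Schwarz, $\iint|h(x)G(x-t)|\,dx\,d|\lambda|(t)\le\|h\|_{L_2}\|\lambda\|$, so Fubini's theorem gives

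$$(h,f)=\int (h,G_t)\,d\lambda(t)\ \ge\ -\|\lambda\|\sup_t|(h,G_t)|=\inf_{g\in A}\,(h,g). \tag{2}$$

Thus lemma 2.1 applies with $b=\|\lambda\|$ and gives the estimate. The approximants $\frac1n\sum_i g_i$ lie in the convex hull of $A$, so letting $n\to\infty$ gives the first assertion. $\square$

The Sobolev version is the same theorem for a different kernel. The space $H^{s,2}$, for real $s\ge0$, is described in the appendix.

**Theorem 3.2** *Theorem 3.1 holds with $L_2$ replaced by $H^{s,2}$ throughout.*

**Proof:** The linear isometry $J$ of $H^{s,2}$ onto $L_2$ given in the appendix satisfies $J(G_t)=(JG)_t$ and $J(G*\lambda)=(JG)*\lambda$. Apply theorem 3.1 to $JG$ and $\lambda$, and then apply $J^{-1}$. $\square$

Combining this with inequality (4) of the appendix gives uniform approximation.

**Corollary 3.1** *If $s>d/2$, the approximants of theorem 3.2 satisfy*

$$\Big\|f-\sum_{i=1}^n c_iG_{t_i}\Big\|_{L_\infty}^2\le K\,\frac cn ,$$

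*where $K$ depends only on $s$ and $d$.*

**Remark:** The proof keeps the iterative character of the original result. At the $k$-th replacement, $Q$ equals a constant minus $2(u_k,g_k)$, where

$$u_k=kf-g_1-\dots-g_{k-1}. \tag{3}$$

It is therefore enough to choose $g_k\in A$ maximizing $(u_k,g)$ to within $\varepsilon/2$. This rule does not involve $n$. Hence a single sequence $g_1,g_2,\dots$ works for all $n$, and each approximant is a convex combination of the previous one and one new element of $A$.

## 4 Examples of Kernels

The two applications found by Girosi and Anzellotti (1995, section 4) are unchanged. In each, one first rescales $G$ to have norm one and absorbs the factor in $\lambda$.

1. *The Gaussian.* If the Fourier transform of $f$ is compactly supported and of class $C^k$ with $k>d/2$, they show that $f$ is the convolution of the Gaussian with an integrable function.

2. *The Bessel-Macdonald kernel $G_m$.* This is the fundamental solution of $(I-\Delta)^{m/2}$, with $m>d$ even. If the weak derivatives of $f$ up to order $m$ are integrable, then $f=G_m*\lambda$ with $\lambda=(I-\Delta)^{m/2}f\in L_1$.

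Each kernel belongs to $H^{s,2}$ for some $s>d/2$, so the rate $O(1/\sqrt n)$ holds both in $L_2$ and uniformly.

## 5 Other Proofs

**The greedy proof.** The constructive argument of Jones and Barron optimizes a step size at each stage and then solves a nonlinear recursion for the error. To apply it, Girosi and Anzellotti also need the Bochner integral, its mean value theorem and a Radon-Nikodym derivative. Of that proof, only the Fubini identity in (2) is kept here.

**The sampling proof.** Maurey's method, for which see also Cassels (1975), likewise needs that identity, in order to recognize $f$ as a mean. It then takes four further steps:

1. Write $d\lambda=\sigma\,d|\lambda|$ with $\sigma=\pm1$, draw independent points $t_i$ from $|\lambda|/\|\lambda\|$, and form the random functions $g_i=\|\lambda\|\sigma(t_i)G_{t_i}$.
2. Compute the variance $E\|g_i-f\|^2=\|\lambda\|^2-\|f\|^2$.
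3. Integrate over the product space to show that $E(g_i-f,g_j-f)=0$ for $i\ne j$.
4. Add up and select an outcome no worse than the mean.

Lemma 2.1 replaces these steps by a cancellation and $n$ uses of (1). No distribution is constructed and no moment is computed: the constant is read off from $Q(f,\dots,f)$. The same few lines give the deterministic rule (3), which sampling yields only after a further derandomization.

**The half-space induction.** A folklore argument, presented by Ivanov (2021, section 3), chooses $g_k-f$ to have nonpositive scalar product with $\sum_{i<k}(g_i-f)$. It is equally elementary, but its constant is $\sup_{g\in A}\|g-f\|^2$. For the set $A$ of theorem 3.1, this equals

$$\|\lambda\|^2+\|f\|^2+2\|\lambda\|\sup_t|(f,G_t)|\ \ge\ \|\lambda\|^2+3\|f\|^2 .$$

So it proves the rate, but not the theorem, whose constant is any number above $\|\lambda\|^2-\|f\|^2$.

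**What is borrowed.** The closest relative of lemma 2.1 is the derandomization of Maurey's argument by conditional expectations, carried out for finite sets by Adiprasito, Bárány, Mustafa and Terpai (2020, section 8). For the random functions above, the conditional expectation of $\|nf-\sum_i g_i\|^2$ given $g_1,\dots,g_k$ is $Q(g_1,\dots,g_k,f,\dots,f)+n\|\lambda\|^2$. Rounding a separately affine function one variable at a time is a standard device in 0-1 optimization (Rosenberg, 1972). Testing an integral representation against linear functionals, as in (2), is also known; see Kůrková (2012). Rule (3) is the herding rule of Chen, Welling and Smola (2010).

Neither the estimate nor the algorithm is therefore new. The contribution is the direct proof through $Q$, which makes the probabilistic construction unnecessary. I have not seen it in the literature, although so short an argument may have been noticed before.

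## 6 Conclusions

- The theorem of Girosi and Anzellotti, including its constant and its convex hull assertion, follows from one application of Fubini's theorem and the fact that $Q$ is affine in each argument.
- The Sobolev and uniform estimates follow by a change of kernel.
- The same argument proves the general Maurey-Jones-Barron lemma, with equal weights and an iterative construction.

## A Convolutions and Sobolev Norms

**Convolutions.** Take a Borel representative of $G\in L_2$. By Cauchy-Schwarz,

$$\Big(\int|G(x-t)|\,d|\lambda|(t)\Big)^2\le\|\lambda\|\int|G(x-t)|^2\,d|\lambda|(t).$$

Integrating in $x$ shows that $G*\lambda$ is defined almost everywhere and that $\|G*\lambda\|_{L_2}\le\|G\|_{L_2}\|\lambda\|$.

Write $\tilde u$ for the Fourier transform with kernel $e^{-2\pi i x\cdot\omega}$. The transform of $G*\lambda$ is $\tilde G\tilde\lambda$, where $|\tilde\lambda|\le\|\lambda\|$. This follows from Fubini's theorem for $G\in L_1\cap L_2$, and by continuity for all $G\in L_2$.

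**Sobolev norms.** The space $H^{s,2}$ consists of the $u\in L_2$ for which

$$\|u\|_{H^{s,2}}^2=\int w(\omega)\,|\tilde u(\omega)|^2\,d\omega<\infty,\qquad w(\omega)=(1+|\omega|^2)^s .$$

For integer $s$ one may instead take the comparable weight $w(\omega)=\sum_{|\alpha|\le s}(2\pi\omega)^{2\alpha}$, which gives the scalar product $\sum_{|\alpha|\le s}(D^\alpha u,D^\alpha v)$.

With either weight, let $Ju$ be the function whose Fourier transform is $\sqrt w\,\tilde u$. By Plancherel's theorem, $J$ is an isometry of $H^{s,2}$ onto $L_2$. Since $w$ is real and even, $J$ and $J^{-1}$ preserve real functions. Translation and convolution with $\lambda$ multiply the Fourier transform by bounded functions, so they preserve $H^{s,2}$ and commute with $J$.

If $s>d/2$, then $K=\int w^{-1}\,d\omega$ is finite, and Fourier inversion and Cauchy-Schwarz give

$$\|u\|_{L_\infty}^2\le\Big(\int|\tilde u|\,d\omega\Big)^2\le K\,\|u\|_{H^{s,2}}^2 . \tag{4}$$
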